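# EXACT MINIMAX RATES FOR SEMI-SUPERVISED LEAST SQUARES REGRESSION WITH STRONGLY MIXING SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax learning rate of semi-supervised kernel regression with α-mixing samples. The result holds for every decay of the mixing coefficients and every regularity exponent $r\in(0,1]$. With $m$ labels, the rate is attained by a reweighted and clipped regularized least squares scheme using $m\log m$ inputs, and no amount of unlabelled data improves it. For geometric mixing, this gives the exact power of the logarithm in the theorem of Tong and Ng and reduces their polynomial number of unlabelled samples to a nearly linear one.

**Keywords.** semi-supervised learning; regularization; least squares regression; strong mixing; minimax rate.

**AMS subject classifications.** 68T05; 62G08; 62M10.

## 1. Introduction

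This paper concerns the best accuracy that kernel regression can reach with dependent samples. Let $X$ be a compact subset of a Euclidean space, $K$ a Mercer kernel on $X$, and $(\mathcal H_K,\|\cdot\|_K)$ its reproducing kernel Hilbert space. The samples $z_i=(x_i,y_i)$ have a common law $\rho$, with input marginal $\rho_X$ and regression function $f_\rho(x)=E[y|x]$. Outputs are bounded, and we rescale so that $|y|\le1$ and $K(x,x)\le1$. Given $D=\{z_i\}_{i=1}^m$, the classical estimator is

$$f_{D,\lambda}:=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$. Write $K_x=K(\cdot,x)$ and $L_Kg=\int_XK_xg(x)\,d\rho_X$. We use the standard regularity and capacity conditions

$$f_\rho=L_K^rg_\rho,\qquad\|g_\rho\|_\rho\le R,\qquad0<r\le1,\tag{1.2}$$

$$\mathcal N(\lambda):=\operatorname{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le C_0\lambda^{-\beta}\quad\text{for all }\lambda>0,\qquad0<\beta\le1.\tag{1.3}$$

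For independent samples and $r\ge1/2$, the optimal rate is $m^{-r/(2r+\beta)}$ [6]. For $r<1/2$, this rate has been obtained by adding unlabelled inputs [3, 7], or by clipping the estimator [11, 15].

For α-mixing samples, learning rates were derived from Bernstein inequalities in [14] and from integral operator estimates in [16]. Tong and Ng [18, Theorem 3.1] considered coefficients bounded by $c_*e^{-b_*n^t}$. With confidence $1-\eta$, their error bound is

$$\mathcal O\big(\eta^{-3/2}(\log m)^{\frac3{2t}}\,m^{-\frac r{2r+\beta}}\big),\tag{1.4}$$

and for $r<1/2$ it requires $m^{(1+\beta)/(2r+\beta)}$ inputs in total. Later work gives rates close to the independent rate for spectral algorithms [19], and for distributed ridge regression with $r\ge1/2$ and sufficiently fast mixing [17]. The τ-mixing case is studied in [4]. These results take the independent rate as their benchmark, so they do not determine how much of the loss is necessary. For finite-dimensional regression with Markov data, a loss by the mixing time is known to be necessary [5].

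Our main contribution is the exact rate for an arbitrary bound $a_n$ on the α-mixing coefficients. Put $a_0=1$ and $\nu=\min\{2r,r+\frac12\}$. For $0<\lambda\le1$, define

$$k(\lambda):=\min\{n\ge1:a_n\le\lambda^\nu\},\qquad V(\lambda):=\sum_{n=0}^{k(\lambda)-1}\min\Big\{\lambda^{-\beta},\frac{a_n}\lambda\Big\},\tag{1.5}$$

$$\lambda_m:=\min\{\lambda\in(0,1]:V(\lambda)\le m\lambda^{2r}\}.\tag{1.6}$$

We prove that the minimax rate is $\lambda_m^r$ as soon as $m\log m$ inputs are available. The constants in the upper and lower bounds do not depend on the sequence $(a_n)$, which need not be summable or regular. In the setting of (1.4), the rate is

$$\Big(\frac{(\log m)^{1/t}}m\Big)^{\frac r{2r+\beta}}\quad\text{if }\beta<1,\qquad\qquad m^{-\frac r{2r+1}}\quad\text{if }\beta=1.$$

Section 2 develops the probabilistic tools. Section 3 introduces the estimator, proves the upper and lower bounds, and lists explicit rates. Section 4 states what remains open.

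## 2. Preliminaries

For σ-algebras $\mathcal J$ and $\mathcal K$, let

$$\alpha(\mathcal J,\mathcal K):=\sup_{F\in\mathcal J,\,F'\in\mathcal K}|P(F\cap F')-P(F)P(F')|.$$

For a sequence $Z=\{z_i\}_{i\ge1}$, let $\alpha(Z,n):=\sup_i\alpha\big(\sigma(z_1,\dots,z_i),\sigma(z_{i+n},z_{i+n+1},\dots)\big)$. Stationarity always means strict stationarity. The symbol $\preceq$ denotes the usual order on self-adjoint operators.

**Definition 2.1.** *A mixing profile is a nonincreasing sequence $a=(a_n)_{n\ge0}$ with $a_0=1$ and $a_n\to0$. We write $\mathcal P(a)$ for the class of triples $(X,K,Z)$ as in Section 1 such that $Z$ is stationary, $\alpha(Z,n)\le a_n$ for all $n\ge1$, and (1.2) and (1.3) hold.*

We take one covariance inequality from the literature. It is due to Dehling and Philipp [9]; see also [18, Lemma 2.1].

**Lemma 2.1.** *If $\xi$ and $\chi$ are bounded random elements of a separable Hilbert space, measurable with respect to $\mathcal J$ and $\mathcal K$ respectively, then*

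$$|E\langle\xi,\chi\rangle-\langle E\xi,E\chi\rangle|\le15\,\alpha(\mathcal J,\mathcal K)\|\xi\|_\infty\|\chi\|_\infty.$$

Summing this inequality over all lags is too costly when mixing is slow. The next lemma shows that lags beyond $k$ can be ignored after discarding a fraction of order $\alpha(Z,k)$ of the sample. The discarding takes place only in the analysis.

**Lemma 2.2.** *Let $Z$ be stationary with $\alpha(Z,k)\le u$, where $0<u\le1$, and let $J\in\mathbb N$. Let $\xi$ be a bounded measurable function with values in a separable Hilbert space, and put $\chi_i=\xi(z_i)-E\xi$. Suppose that*

- *$E\|\chi_1+\dots+\chi_j\|^2\le jv$ for $1\le j\le k$;*
- *$\|E[\mathbf 1_F\chi_i]\|\le\Delta$ for every $i$ and every event $F$ with $P(F)\le2Ju$.*

*Then for each $n$ there are random variables $\theta_1,\dots,\theta_n\in\{0,1\}$ with $P(\theta_i=0)\le2Ju$ and*

$$E\Big\|\frac1n\sum_{i=1}^n\theta_i\chi_i\Big\|^2\le C_J\Big(\frac vn+\frac{vu^{J/4}}k+\Delta^2\Big),$$

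*where $C_J$ depends only on $J$.*

*Proof.* Put $h=\lfloor u^{-1/4}\rfloor$, so that $uh^4\le1$ and $2h\ge u^{-1/4}$.

First consider at most $h$ centred random vectors $U_b$ with $\alpha(\sigma(U_1,\dots,U_{b-1}),\sigma(U_b))\le u$. Let $s^2=\sum_bE\|U_b\|^2$ and

$$F_b=\Big\{\|U_b\|^2>\frac{s^2}{uh^2}\Big\},\qquad D_b=F_b\cap\bigcup_{b'<b}F_{b'}.$$

Markov's inequality gives $\sum_bP(F_b)\le uh^2$. Hence $P(D_b)\le(uh^2)^2+u\le2u$.

By Lemma 2.1, the variance of $\sum_b\mathbf 1_{F_b^c}U_b$ is at most $s^2+15h^2u\cdot s^2/(uh^2)=16s^2$. Its mean is $-\sum_bE[\mathbf 1_{F_b}U_b]$, which has norm at most $s(uh^2)^{1/2}\le s$. The sum $\sum_b\mathbf 1_{F_b\setminus D_b}U_b$ has at most one nonzero term, so its second moment is at most $s^2$. Therefore

$$E\Big\|\sum_b\mathbf 1_{D_b^c}U_b\Big\|^2\le36\sum_bE\|U_b\|^2.\tag{2.1}$$

We now prove the following claim by induction on $j\le J$. For every integer interval $\mathcal I$ with $|\mathcal I|\le k(2h)^j$, there are $\theta_i\in\{0,1\}$, $i\in\mathcal I$, depending only on $(z_i)_{i\in\mathcal I}$, such that $P(\theta_i=0)\le2ju$ and $S_{\mathcal I}=\sum_{i\in\mathcal I}\theta_i\chi_i$ satisfies

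$$E\|S_{\mathcal I}\|^2\le C_j(|\mathcal I|v+|\mathcal I|^2\Delta^2).$$

For $j=0$, take $\theta_i=1$. To pass from $j$ to $j+1$, cut $\mathcal I$ into at most $2h$ consecutive intervals $\mathcal I_b$ of length $k(2h)^j$, the last possibly shorter. Since $E\chi_i=0$, we have $\|ES_{\mathcal I_b}\|\le|\mathcal I_b|\Delta$. Apply the first step to $U_b=S_{\mathcal I_b}-ES_{\mathcal I_b}$, separately for odd and even $b$. On $D_b$, reset $\theta_i$ to zero for all $i\in\mathcal I_b$. This adds at most $2u$ to $P(\theta_i=0)$, and (2.1) gives

$$E\|S_{\mathcal I}\|^2\le108\sum_bE\|S_{\mathcal I_b}\|^2+3|\mathcal I|^2\Delta^2.$$

The claim follows.

Finally, cut $\{1,\dots,n\}$ into $q\le1+nu^{J/4}/k$ intervals of length at most $k(2h)^J$. By Minkowski's inequality, the $L^2$ norm of $\sum_i\theta_i\chi_i$ is at most $C_J^{1/2}(\sqrt{qnv}+n\Delta)$. □

We also need a lower bound for sums of positive matrices. The matrix Bernstein inequality of [2] assumes geometric β-mixing, and α-mixing provides no comparable coupling. We argue instead by repeated reduction of the dimension.

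**Lemma 2.3.** *For $q\in\mathbb N$ and $\varepsilon>0$ there are $n$ and $C$, depending only on $q$ and $\varepsilon$, with the following property. Let $0<\delta\le1$ and $d\le\delta^{-q}$. Let $Y=\{Y_j\}$ be a stationary sequence of symmetric $d\times d$ matrices with $\alpha(Y,1)\le\delta$, $0\preceq Y_j\preceq I$ and $EY_j\preceq\delta I$. Then*

$$P\Big(\Big\|\frac1n\sum_{j=1}^nY_j\Big\|>\varepsilon\Big)\le C\delta^{1/2}.$$

*Proof.* Fix an integer $h\ge4(2q+2)/\varepsilon$. By induction on $i$, we associate with any $h^i$ consecutive terms, having average $\bar Y$, a matrix $Y^{(i)}$ depending only on those terms, such that

$$0\preceq Y^{(i)}\preceq\bar Y,\qquad\operatorname{Tr}Y^{(i)}\le d\delta^{i/2},\qquad P\Big(\bar Y\not\preceq Y^{(i)}+\frac{2i}hI\Big)\le C_i\delta^{1/2}.$$

For $i=0$, take the term itself. For the induction step, let $A_1,\dots,A_h$ be the matrices of level $i$ belonging to $h$ consecutive groups, and put $s=d\delta^{i/2}$. We have $EA_j\preceq\delta I$ and $\|A_j\|_{HS}^2\le s$. Lemma 2.1 therefore gives $E\operatorname{Tr}(A_jA_{j'})\le16\delta s$ for $j\ne j'$.

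The matrix $S=\sum_jA_j$ has the same nonzero eigenvalues as the block matrix $(A_j^{1/2}A_{j'}^{1/2})_{j,j'}$. The latter is at most $I+O$, where $O$ is its off-diagonal part. By monotonicity of eigenvalues and the inequality $(x-1)_+\le x^2$,

$$\operatorname{Tr}(S-2I)_+\le\|O\|_{HS}^2=\sum_{j\ne j'}\operatorname{Tr}(A_jA_{j'}).$$

Thus $A'=h^{-1}(S-2I)_+$ satisfies $0\preceq A'\preceq S/h\preceq A'+(2/h)I$ and $E\operatorname{Tr}A'\le16h\delta s$. Set $Y^{(i+1)}=A'$ if $\operatorname{Tr}A'\le\delta^{1/2}s$, and $Y^{(i+1)}=0$ otherwise. The second case has probability at most $16h\delta^{1/2}$, which completes the induction.

At level $i=2q+2$, we obtain $\|\bar Y\|\le\delta+\varepsilon/2$ with probability at least $1-C_i\delta^{1/2}$. This proves the lemma when $\delta\le\varepsilon/2$. Otherwise the lemma holds after enlarging $C$. □

**Lemma 2.4.** *For $q\in\mathbb N$ there is a constant $C$ such that, for each $0<u\le1/e$, some integer $1\le T\le C\log(1/u)$ has the following property. Let $d\le u^{-q}$, and let $Y=\{Y_j\}$ be a stationary sequence of symmetric $d\times d$ matrices with $\alpha(Y,1)\le u$, $0\preceq Y_j\preceq I$ and $EY_j\succeq I/16$. Then*

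$$P\Big(\frac1T\sum_{j=1}^TY_j\succeq C^{-1}I\Big)\ge1-Cu.$$

*Proof.* Write $S_j=Y_1+\dots+Y_j$ and $h=\lceil32\log(1/u)\rceil$. We show by induction on $i\ge0$ that there are positive constants $n_i\in\mathbb N$, $c_i$ and $C_i$, depending only on $i$, such that

$$d<u^{-i/8}\quad\Longrightarrow\quad P(S_{n_ih}\succeq c_ihI)\ge1-C_iu^{1/8}.\tag{2.2}$$

For $i=0$, the space is zero-dimensional. Suppose that (2.2) holds for $i$, and let $d<u^{-(i+1)/8}$. Taking $C_{i+1}\ge500$, we may assume that $500u^{1/8}\le1$.

We begin with the trace exponential method of [1]. Put $\Phi_j=E\operatorname{Tr}e^{-S_j}$. The Golden–Thompson inequality $\operatorname{Tr}e^{A+A'}\le\operatorname{Tr}(e^Ae^{A'})$, the bound $e^{-Y_j}\preceq I-Y_j/2$ and Lemma 2.1 give

$$\Phi_{j+1}\le\tfrac{31}{32}\Phi_j+15ud,\qquad\text{and hence}\qquad\Phi_h\le481ud.$$

Let $P_j$ be the spectral projection of $S_{jh}-S_{(j-1)h}$ for the interval $[0,h/64)$. Then

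$$E\operatorname{Tr}P_j\le e^{h/64}\Phi_h\le500u^{1/2}d,\qquad S_{jh}-S_{(j-1)h}\succeq\frac h{64}(I-P_j).\tag{2.3}$$

Let $W$ be the span of the eigenvectors of $EP_1$ with eigenvalues greater than $u^{1/4}$. This is a deterministic subspace, and

$$\dim W\le500u^{1/4}d\le u^{1/8}d<u^{-i/8}.$$

Let $\Pi$ be the projection onto $W^\perp$. Put $\kappa_i=1+\sqrt{n_i/c_i}$ and $\varepsilon=(2\kappa_i)^{-2}$. Apply (2.2) to the compressions of the $Y_j$ to $W$, and apply Lemma 2.3 to $\Pi P_j\Pi$ with $\delta=u^{1/4}$. We obtain an integer $n$, depending only on $i$, such that with probability at least $1-C_{i+1}u^{1/8}$,

$$\langle v,S_{n_ih}v\rangle\ge c_ih\|v\|^2\quad\text{for all }v\in W,\qquad\frac1n\sum_{j=1}^n\Pi P_j\Pi\preceq\varepsilon I.$$

Work on this event. Set $n_{i+1}=\max\{n_i,n\}$. For an arbitrary vector $v$, put $\tau=(\langle v,S_{n_{i+1}h}v\rangle/h)^{1/2}$. Average the identity

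$$\|\Pi v\|^2=\langle P_j\Pi v,v\rangle+\langle\Pi v,(I-P_j)v\rangle$$

over $j\le n$. Together with (2.3), this gives $\|\Pi v\|\le\sqrt\varepsilon\|v\|+8\tau$. Moreover,

$$\sqrt{c_ih}\,\|v-\Pi v\|\le\|S_{n_ih}^{1/2}(v-\Pi v)\|\le\sqrt h\,\tau+\sqrt{n_ih}\,\|\Pi v\|.$$

Consequently,

$$\|v\|\le c_i^{-1/2}\tau+\kappa_i\|\Pi v\|\le(c_i^{-1/2}+8\kappa_i)\tau+\tfrac12\|v\|.$$

This proves (2.2) for $i+1$.

Now take $i=8q+1$ and $T=8n_ih$, and apply (2.2) to eight consecutive groups of length $n_ih$. By the definition of $\alpha$, all eight fail with probability at most $(C_iu^{1/8})^8+7u$. If one succeeds, then $S_T\succeq c_ihI$. □

## 3. Regularized semi-supervised least squares regression

Besides $D$, we observe the inputs $x_{m+1},\dots,x_N$ of the same sequence, where $N=m+l$. Denote all these data by $D^*$. We study the scheme

$$f_{D^*,\lambda}:=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{2m}\sum_{i=1}^m(2y_i-f(x_i))^2+\frac1{2N}\sum_{i=1}^Nf(x_i)^2+\lambda\|f\|_K^2\Big\}.\tag{3.1}$$

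The prediction is $\pi f_{D^*,\lambda}$, where $\pi f=\max\{-1,\min\{f,1\}\}$. For $l=0$, (3.1) has the same minimizer as (1.1).

Assigning zero outputs to unlabelled inputs is the device of [3, 7, 18]. There the labels are multiplied by $N/m$. In (3.1) the two sums have equal total weight, so the modified labels stay bounded by $2$.

For a function $\zeta$ on $X\times[-1,1]$ and a weight $0\le w\le1$ on $X$, write

$$S_n\zeta=\frac1n\sum_{i=1}^n\zeta(z_i)K_{x_i},\qquad\hat L_n=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad L_w=\int_Xw(x)\,K_x\otimes K_x\,d\rho_X.$$

We abbreviate $L_{\mathbf 1_G}$ to $L_G$, and put $\|f\|_\Sigma=\|\Sigma^{1/2}f\|_K$ for a positive operator $\Sigma$. Differentiating (3.1) gives

$$f_{D^*,\lambda}=A^{-1}S_my,\qquad A:=\tfrac12(\hat L_m+\hat L_N)+\lambda I.\tag{3.2}$$

From now on, $(X,K,Z)\in\mathcal P(a)$ and $0<\lambda\le1$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $r,\beta,R,C_0$. We write $k=k(\lambda)$ and $V=V(\lambda)$, and set

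$$u=\lambda^\nu,\qquad B=\min\{\lambda^{-\beta}/u,1/\lambda\}=\lambda^{-\min\{2r+\beta,1\}},\qquad p=\begin{cases}2,&r\le1/2,\\1,&r>1/2.\end{cases}$$

Since $a_n\ge u$ for $n<k$, the definitions give

$$\min\{\sqrt u,u/\sqrt\lambda\}=\lambda^r,\qquad u^{1/p}\le\lambda^r,\qquad kB\lambda^{2r}\le kBu\le V\le k/\lambda.\tag{3.3}$$

Lemma 2.2 will always be used with $J=\lceil12/\nu\rceil$, so that $u^{J/4}\le\lambda^3$.

### 3.1. Error analysis

Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$. The following estimates are standard; compare [13].

**Lemma 3.1.** *We have $\|f_\lambda-f_\rho\|_\rho\le R\lambda^r$ and $\lambda\|(L_K+\lambda I)^{-1/2}f_\lambda\|_K\le R\lambda^r$. If $r\le1/2$, then also $\sqrt\lambda\|f_\lambda\|_K\le R\lambda^r$.*

*Proof.* By (1.2) and spectral calculus, the three quantities are at most $R$ times the supremum over $s\ge0$ of

$$\frac{\lambda s^r}{s+\lambda},\qquad\frac{\lambda s^{r+1/2}}{(s+\lambda)^{3/2}},\qquad\frac{\sqrt\lambda\,s^{r+1/2}}{s+\lambda},$$

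respectively. Each supremum is at most $\lambda^r$ in the stated range. □

Because of the clipping, the empirical operator need only dominate the part of $L_K$ that comes from a large set. Fix a constant $C_1\ge1$ and a deterministic measurable set $G\subset X$ with $\rho_X(G^c)\le C_1u$. Define the event

$$\mathcal E:=\{L_G+\lambda I\preceq C_1(\hat L_N+\lambda I)\}.\tag{3.4}$$

Lemma 3.4 will supply $C_1$ and $G$. In the next two statements, $C$ may also depend on $C_1$.

**Proposition 3.1.** *Let $\zeta_1=y-f_\rho(x)/2$ and $\zeta_2=-f_\rho(x)/2$. On $\mathcal E$,*

$$\|\pi f_{D^*,\lambda}-f_\rho\|_\rho\le C(\lambda^r+I_1+I_2+I_3),$$

*where*

$$I_1:=\|A^{-1/2}(S_m\zeta_1-E[\zeta_1\mathbf 1_GK_x])\|_K,\qquad I_2:=\|A^{-1/2}(S_N\zeta_2-E[\zeta_2\mathbf 1_GK_x])\|_K,$$

$$I_3:=\|A^{-1/2}(S_m+S_N)(f_\rho-f_\lambda)\|_K.$$

*Proof.* By (3.2),

$$A(f_{D^*,\lambda}-f_\lambda)=S_m\zeta_1+S_N\zeta_2+\tfrac12(S_m+S_N)(f_\rho-f_\lambda)-\lambda f_\lambda.$$

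Since $E[(\zeta_1+\zeta_2)\mathbf 1_GK_x]=0$, it follows that

$$\|f_{D^*,\lambda}-f_\lambda\|_A\le I_1+I_2+I_3+\lambda\|A^{-1/2}f_\lambda\|_K.\tag{3.5}$$

On $\mathcal E$, we have $L_G+\lambda I\preceq2C_1A$.

If $r\le1/2$, the last term of (3.5) is at most $\sqrt\lambda\|f_\lambda\|_K\le R\lambda^r$. Clipping does not increase the pointwise error, and it bounds that error by $2$. Thus

$$\|\pi f_{D^*,\lambda}-f_\rho\|_\rho\le\|f_{D^*,\lambda}-f_\lambda\|_{L_G}+R\lambda^r+2\sqrt{C_1u}.$$

The assertion follows because $\sqrt u=\lambda^r$.

If $r>1/2$, then $u\le\lambda$, so $L_K+\lambda I\preceq L_G+(C_1+1)\lambda I\preceq CA$. By Lemma 3.1, the last term of (3.5) is at most $C\lambda^r$. The assertion follows from

$$\|\pi f_{D^*,\lambda}-f_\rho\|_\rho\le C\|f_{D^*,\lambda}-f_\lambda\|_A+R\lambda^r.\qquad\square$$

**Lemma 3.2.** *If $m\ge\lambda^{-2r}V$, then $(E[\mathbf 1_{\mathcal E}I_j^p])^{1/p}\le C\lambda^r$ for $j=1,2,3$.*

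*Proof.* Let $n\in\{m,N\}$. Since $\hat L_n\preceq2A$ and $\lambda I\preceq A$, any real numbers $t_i$ satisfy

$$\Big\|A^{-1/2}\frac1n\sum_{i=1}^nt_iK_{x_i}\Big\|_K\le\min\Big\{\Big(\frac2n\sum_it_i^2\Big)^{1/2},\ \frac1{n\sqrt\lambda}\sum_i|t_i|\Big\}.\tag{3.6}$$

The first bound and Lemma 3.1 give $EI_3^2\le C\lambda^{2r}$.

For $j=1$, let $(\zeta,n)=(\zeta_1,m)$. For $j=2$, let $(\zeta,n)=(\zeta_2,N)$. In both cases $|\zeta|\le2$. Put

$$\Sigma=L_G+\lambda I,\qquad\xi=\zeta\mathbf 1_G\Sigma^{-1/2}K_x,\qquad\mu=E\xi.$$

Then $\|\xi\|_K^2\le4/\lambda$. Since $L_G\preceq L_K$, we also have $E\|\xi\|_K^2\le4\operatorname{Tr}(\Sigma^{-1}L_G)\le4\mathcal N(\lambda)$. By the Cauchy–Schwarz inequality and Lemma 2.1, the covariance at lag $i$ is at most $C\min\{\lambda^{-\beta},a_i/\lambda\}$. So the first hypothesis of Lemma 2.2 holds with $v=CV$.

For a unit vector $g$, we have $E\langle\xi,g\rangle_K^2\le4$. Hence $\|\mu\|_K\le2$, and for every event $F$,

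$$\|E[\mathbf 1_F\xi(z_i)]\|_K\le2\min\{\sqrt{P(F)},P(F)/\sqrt\lambda\}.$$

By (3.3), the second hypothesis holds with $\Delta=C\lambda^r$. Lemma 2.2 yields variables $\theta_i$ for which $e=\frac1n\sum_i\theta_i(\xi(z_i)-\mu)$ satisfies

$$E\|e\|_K^2\le C\big(V/m+V\lambda^3/k+\lambda^{2r}\big)\le C\lambda^{2r}.$$

Let $\hat u=\frac1n\sum_i(1-\theta_i)$ and $\tilde u=\frac1n\sum_i(1-\theta_i\mathbf 1_G(x_i))$. Then $\hat u\le\tilde u\le1$ and $E\tilde u\le Cu$. We have the identity

$$S_n\zeta-\Sigma^{1/2}\mu=\frac1n\sum_i(1-\theta_i\mathbf 1_G(x_i))\zeta(z_i)K_{x_i}+\Sigma^{1/2}(e-\hat u\mu).$$

On $\mathcal E$, this identity and (3.6) give

$$I_j\le C\big(\|e\|_K+\min\{\sqrt{\tilde u},\tilde u/\sqrt\lambda\}\big).$$

To finish, use the first entry of the minimum when $p=2$, and the second when $p=1$. □

It remains to make $\mathcal E$ likely. Reducing leverage by down-weighting a few rows is a known idea in matrix approximation [8]. Here the weight must also suppress inputs on which the sequence mixes badly. We obtain it from a variational inequality of the type in [10].

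Let $\mathcal H_0\subset\mathcal H_K$ be the span of the eigenfunctions of $L_K$ with eigenvalues greater than $\lambda$. Since $\operatorname{Tr}L_K\le1$, we have $\dim\mathcal H_0\le1/\lambda$.

**Lemma 3.3.** *For each $c_2>0$ there are $H\ge1$ and $\lambda_0>0$, depending only on $c_2,r,\beta,C_0$, such that the following holds whenever $\lambda\le\lambda_0$ and $n\ge c_2kB$. There is a deterministic continuous weight $w:X\to(0,1]$ with $\int(1-w)\,d\rho_X\le Hu$ for which, with $\Sigma=L_w+H\lambda I$, the random quadratic form*

$$Q(f):=\min_{g\in\mathcal H_K}\big\{\|f-g\|_\Sigma^2+\|g\|_{\hat L_n+H\lambda I}^2\big\}\tag{3.7}$$

*satisfies $EQ(f)\ge\frac1{16}\|f\|_\Sigma^2$ for all $f\in\mathcal H_0$.*

*Proof.* We may assume that $d=\dim\mathcal H_0\ge1$. Let $\mathcal D$ be the compact convex set of positive semidefinite operators on $\mathcal H_0$ with trace one.

*Step 1: a family of weights.* For $\Omega\in\mathcal D$ and $s>0$, write $s\Omega=\sum_{j=1}^df_j\otimes f_j$ and put

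$$\phi(x)=\sum_jf_j(x)^2,\qquad w=\frac1{1+Hu\phi}.$$

The function $\phi$ depends only on $s\Omega$. The quantity

$$\sum_j\|f_j\|_\Sigma^2=\int w\phi\,d\rho_X+H\lambda s$$

is continuous in $(s,\Omega)$ and increases strictly from $0$ to $\infty$ with $s$. Choose $s=s(\Omega)$ so that it equals $1$. Then $s$ and $\Sigma$ depend continuously on $\Omega$, and

$$w\phi\le\frac1{Hu},\qquad\int w\phi\,d\rho_X\le1,\qquad\int(1-w)\,d\rho_X=Hu\int w\phi\,d\rho_X\le Hu.$$

*Step 2: a bound for each $\Omega$.* We show that $\bar Q:=\sum_jQ(f_j)$ has mean at least $1/16$. Define

$$\xi(x)=\big(w(x)f_j(x)\Sigma^{-1/2}K_x\big)_{j\le d}\in\mathcal H_K^d,\qquad\mu=E\xi.$$

Since $\|\xi\|^2=w^2\phi\,\|\Sigma^{-1/2}K_x\|_K^2$ and $\operatorname{Tr}(\Sigma^{-1}L_w)\le\mathcal N(\lambda)$,

$$E\|\xi\|^2\le\min\Big\{\frac{\mathcal N(\lambda)}{Hu},\frac1{H\lambda}\Big\}\le\frac{CB}H.$$

For any $\Gamma=(\Sigma^{1/2}g_j)_{j\le d}$,

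$$|\langle\xi(x),\Gamma\rangle|\le\big(w(x)\phi(x)\big)^{1/2}\Big(w(x)\sum_jg_j(x)^2\Big)^{1/2}.\tag{3.8}$$

It follows that $\|\mu\|\le1$ and $\|E[\mathbf 1_F\xi(x_i)]\|\le(P(F)/(Hu))^{1/2}$ for every event $F$.

Apply Lemma 2.2 with $v=CkB/H$ and $\Delta=\sqrt{2J/H}+2Ju$. Put $e=\frac1n\sum_i\theta_i(\xi(x_i)-\mu)$ and $\hat u=\frac1n\sum_i(1-\theta_i)$. Then

$$E\|e\|^2\le C\Big(\frac{1+c_2^{-1}}H+u^2\Big),\qquad E\hat u\le2Ju.$$

Choose $H$ large and $\lambda_0$ small enough that $E(\hat u+\|e\|)\le1/8$.

Now let $g_j$ be the minimizer in (3.7) for $f_j$, and let $\Gamma=(\Sigma^{1/2}g_j)_j$. Taking $g=0$ in (3.7) shows that $\bar Q\le1$. Thus $\|\Gamma\|\le1+\bar Q^{1/2}\le2$. We have

$$1=\sum_j\langle\Sigma f_j,f_j-g_j\rangle_K+H\lambda\sum_j\langle f_j,g_j\rangle_K+\langle\mu,\Gamma\rangle.$$

Each of the first two terms is at most $\bar Q^{1/2}$. In the third, substitute $\mu=\frac1n\sum_i\theta_i\xi(x_i)+\hat u\mu-e$ and use (3.8). This gives

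$$1\le\Big(2+\Big(\frac1n\sum_i(w\phi)(x_i)\Big)^{1/2}\Big)\bar Q^{1/2}+2(\hat u+\|e\|).$$

Taking expectations yields $1\le3(E\bar Q)^{1/2}+1/4$. Hence $E\bar Q\ge1/16$.

*Step 3: the choice of $\Omega$.* Let $M(\Omega)$ be the symmetric operator on $\mathcal H_0$ representing the form $f\mapsto EQ(f)-\frac1{16}\|f\|_\Sigma^2$. The operator of $Q$ is $(\Sigma^{-1}+(\hat L_n+H\lambda I)^{-1})^{-1}$, so $M$ is continuous. By Step 2, $\operatorname{Tr}(\Omega M(\Omega))\ge0$ on $\mathcal D$.

Consider the map sending $\Omega$ to the Hilbert–Schmidt projection of $\Omega-M(\Omega)$ onto $\mathcal D$. By Brouwer's theorem, it has a fixed point $\Omega_*$. The characterization of the projection gives

$$\operatorname{Tr}(\Omega M(\Omega_*))\ge\operatorname{Tr}(\Omega_*M(\Omega_*))\ge0\qquad\text{for all }\Omega\in\mathcal D.$$

Therefore $M(\Omega_*)\succeq0$, and the weight associated with $\Omega_*$ has the required properties. □

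**Lemma 3.4.** *There is a constant $C_1$, depending only on $r,\beta,C_0$, such that whenever $N\ge kB\log B$, some deterministic set $G$ satisfies $\rho_X(G^c)\le C_1u$ and $P(\mathcal E^c)\le C_1u$.*

*Proof.* If $\lambda$ exceeds a fixed positive constant, take $G=X$ and use $L_K\preceq I$. We may therefore assume that $\lambda$ is sufficiently small.

Take $T$ from Lemma 2.4 with $q=\lceil1/\nu\rceil$. Then $T\le C\log B$. Hence $n=\lfloor N/(2T)\rfloor$ satisfies

$$n\ge N/(4T)\ge c_2kB\ge k$$

for a constant $c_2>0$. Take $H$, $w$ and $\Sigma$ from Lemma 3.3.

For $b\ge1$, let $Q_b$ be the form (3.7) computed from the inputs with indices $2(b-1)n+1,\dots,(2b-1)n$. Let $Y_b$ represent $Q_b$ on the Euclidean space $(\mathcal H_0,\|\cdot\|_\Sigma)$, whose dimension is at most $u^{-q}$. The sequence $Y$ is stationary and satisfies $\alpha(Y,1)\le u$, $0\preceq Y_b\preceq I$ and $EY_b\succeq I/16$. By Lemma 2.4, with probability at least $1-Cu$,

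$$\|f_0\|_\Sigma^2\le\frac CT\sum_{b=1}^TQ_b(f_0)\qquad\text{for all }f_0\in\mathcal H_0.\tag{3.9}$$

Decompose an arbitrary $f\in\mathcal H_K$ as $f_0+f_1$, with $f_0\in\mathcal H_0$ and $f_1\perp\mathcal H_0$ in $\mathcal H_K$. Since $L_w\preceq L_K$,

$$Q_b(f_1)\le\|f_1\|_\Sigma^2\le(1+H)\lambda\|f\|_K^2.$$

Taking $g=f$ in (3.7) and using $nT\ge N/4$, we also get

$$\frac1T\sum_{b=1}^TQ_b(f)\le4\|f\|_{\hat L_N}^2+H\lambda\|f\|_K^2.$$

Insert $Q_b(f_0)\le2Q_b(f)+2Q_b(f_1)$ into (3.9). The last two estimates then give $\Sigma\preceq C(\hat L_N+\lambda I)$.

Finally, let $G=\{w\ge1/2\}$. Then $L_G+\lambda I\preceq2\Sigma$ and $\rho_X(G^c)\le2Hu$. □

### 3.2. Learning rate

The function $V$ is nonincreasing and right-continuous, with $V(1)=1$ and $V(\lambda)\ge\lambda^{-\beta}$. So the minimum in (1.6) exists and is positive. We can now state the main results.

**Theorem 3.1.** *Let $a$ be any mixing profile, and let $(X,K,Z)\in\mathcal P(a)$. If $0<\lambda\le1$ and*

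$$m\ge\lambda^{-2r}V(\lambda),\qquad m+l\ge kB\log B,\tag{3.10}$$

*then*

$$\big(E\|\pi f_{D^*,\lambda}-f_\rho\|_\rho^p\big)^{1/p}\le C\lambda^r,$$

*where $p=2$ for $r\le1/2$ and $p=1$ for $r>1/2$. In particular, if $m+l\ge m\log m$, then for every $0<\eta<1$, with probability at least $1-\eta$,*

$$\|\pi f_{D^*,\lambda_m}-f_\rho\|_\rho\le C\eta^{-1/p}\lambda_m^r.\tag{3.11}$$

*The constant $C$ depends only on $r,\beta,R,C_0$.*

*Proof.* Choose $G$ by Lemma 3.4. On $\mathcal E$, apply Proposition 3.1 and Lemma 3.2. On $\mathcal E^c$, the error is at most $2$, and $P(\mathcal E^c)^{1/p}\le C\lambda^r$ by (3.3). This proves the moment bound.

For $\lambda=\lambda_m$, the first condition in (3.10) holds by definition. By (3.3), $kB\le m$, so $kB\log B\le m\log m$. Markov's inequality now gives (3.11). □

**Theorem 3.2.** *For every mixing profile $a$ and every $m\ge1$, there are a finite set $X$, a kernel $K$ and a marginal $\rho_X$ with the following property. For every estimator $\hat f$ based on $y_1,\dots,y_m$ and the entire sequence $\{x_i\}_{i\ge1}$, there is a sequence $Z$ with input marginal $\rho_X$ such that $(X,K,Z)\in\mathcal P(a)$ and*

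$$P\big(\|\hat f-f_\rho\|_\rho\ge c\lambda_m^r\big)\ge\frac17.$$

*The constant $c>0$ depends only on $r,\beta,R,C_0$.*

*Proof.* We use Assouad's method [20, Chapter 2]. As in [5], the difficulty comes from labels that persist in time. The durations are chosen to account for every term of $V$.

*Step 1: durations and biases.* Take $\lambda=\lambda_m/2$, so that $m<\lambda^{-2r}V$. Let $d=\lfloor\lambda^{-\beta}\rfloor$, and note that $d\le B\le1/\lambda$. For $s\in(0,d]$, put $\bar s=s$ if $s\le1$ and $\bar s=\lceil s\rceil$ otherwise. Define

$$\tau(s)=\#\{0\le n<k:a_n\ge\lambda\bar s\}\in\{1,\dots,k\},\qquad V_j=\int_{j-1}^j\tau(s)\,ds.$$

Since $s\le\bar s\le2s$ and $d\ge\lambda^{-\beta}/2$,

$$V/2\le\sum_{j=1}^dV_j\le V.\tag{3.12}$$

Set $c_0=\min\{1/3,C_0^{1/\beta}\}$ and $c_1=\min\{1/4,R\sqrt{c_0/e}\}$, and define

$$\epsilon(s)=c_1\tau(s)\Big(\frac{\lambda^{2r}B}{VV_j}\Big)^{1/2},\qquad s\in(j-1,j].$$

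We claim that $\epsilon(s)\le c_1$. If $\tau$ is constant on $(j-1,j]$, this follows from $kB\lambda^{2r}\le V$. Otherwise $j=1$ and $u<\lambda$, so $r>1/2$ and $B=1/\lambda$. In that case $\tau=k$ on $(0,u/\lambda]$, and therefore $VV_1\ge(ku/\lambda)^2=k^2\lambda^{2r}B$. The claim follows.

*Step 2: the processes.* For $\omega\in\{-1,1\}^d$, take a Poisson process of points $(i,s,\sigma)\in\mathbb Z\times(0,d]\times\{-1,1\}$. For each $i$ and $\sigma$, its intensity is

$$\frac{c_0}{B\tau(s)}\cdot\frac{1+\sigma\omega_{\lceil s\rceil}\epsilon(s)}2\,ds.$$

Call the point $(i,s,\sigma)$ active at times $i,\dots,i+\tau(s)-1$. If exactly one point is active at a given time, the observation at that time is $(\lceil s\rceil,\sigma)$. Otherwise the observation is $(0,0)$. This defines a stationary sequence $Z$ with $X=\{0,1,\dots,d\}$.

The number of active points at any time is Poisson with mean $\Lambda=c_0d/B\le1$. Thus $f_\rho(0)=0$, and for $1\le j\le d$,

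$$\rho_X(j)=\frac{c_0e^{-\Lambda}}B,\qquad f_\rho(j)=\omega_j\int_{j-1}^j\epsilon(s)\,ds,\qquad h_j:=\rho_X(j)f_\rho(j)^2=c_0e^{-\Lambda}c_1^2\lambda^{2r}\frac{V_j}V.$$

Let $K(j,j)=\lambda B\le1$ for $j\ge1$, and let all other values of $K$ be zero. The only nonzero eigenvalue of $L_K$ is $\lambda_*=c_0e^{-\Lambda}\lambda$, with multiplicity $d$. For all $\lambda'>0$,

$$\mathcal N(\lambda')\le d(\lambda_*/\lambda')^\beta\le C_0(\lambda')^{-\beta}.$$

Also, $g_\rho=\lambda_*^{-r}f_\rho$ has norm at most $c_1\sqrt{e/c_0}\le R$, by (3.12). Hence (1.2) and (1.3) hold.

*Step 3: mixing.* Fix $i$ and $n\ge1$. Delete all points that are active at both $i$ and $i+n$. After this deletion, the observations up to time $i$ are independent of those from time $i+n$ onwards. The probability that any point is deleted is at most

$$\delta_n=\frac{c_0}B\,|\{s:\tau(s)>n\}|.$$

Hence $\alpha(Z,n)\le3\delta_n$. For $n\ge k$, we have $\delta_n=0$. For $n<k$, the inequality $\tau(s)>n$ implies $\lambda s\le a_n$. Since $a_n>u$,

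$$|\{s:\tau(s)>n\}|\le\min\{\lambda^{-\beta},a_n/\lambda\}\le a_nB.$$

Thus $\alpha(Z,n)\le3c_0a_n\le a_n$.

*Step 4: testing.* Reveal to the estimator the coordinates $(i,s)$ of all points. Reveal also the signs of the points that are active at some time in $\{1,\dots,m\}$. This information determines all the data.

The law of the unsigned points does not depend on $\omega$, and the signs are conditionally independent given those points. If $\omega_j$ is flipped, each revealed sign with $\lceil s\rceil=j$ contributes

$$\epsilon(s)\log\frac{1+\epsilon(s)}{1-\epsilon(s)}\le4\epsilon(s)^2$$

to the Kullback–Leibler divergence. By (3.3), $m+k\le2\lambda^{-2r}V$. So the total divergence is at most

$$\int_{j-1}^j(m+\tau(s)-1)\frac{4c_0\epsilon(s)^2}{B\tau(s)}\,ds\le8c_0c_1^2\le\frac16.$$

By Pinsker's inequality, the corresponding total variation distance is less than $1/2$.

Draw $\omega$ uniformly, and let $\hat\omega_j$ be the sign of $\hat f(j)$, with ties broken arbitrarily. Then $P(\hat\omega_j\ne\omega_j)\ge1/4$ for each $j$. Put $h=\sum_jh_j$ and $U=\sum_jh_j\mathbf 1\{\hat\omega_j\ne\omega_j\}$. Since $0\le U\le h$ and $EU\ge h/4$, we have $P(U\ge h/8)\ge1/7$. This inequality must then hold for at least one fixed $\omega$. Finally, $\|\hat f-f_\rho\|_\rho^2\ge U$, and $h\ge c\lambda_m^{2r}$ by (3.12). □

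**Corollary 3.1.** *If $m+l\ge m\log m$, then*

$$\inf_{\hat f}\sup_{\mathcal P(a)}E\|\hat f-f_\rho\|_\rho\asymp\lambda_m^r,$$

*where $\hat f$ may use $D^*$ and $K$. For the profiles below, truncated at $1$, the order of $\lambda_m^r$ as $m\to\infty$ is as follows. Here $c_*,b_*,t,\gamma>0$, and the constants implicit in the table may depend on them.*

| Profile $a_n$ | Range | Minimax rate |
|---|---|---|
| $c_*e^{-b_*n^t}$ | $\beta<1$ | $\big((\log m)^{1/t}/m\big)^{r/(2r+\beta)}$ |
| $c_*e^{-b_*n^t}$ | $\beta=1$ | $m^{-r/(2r+1)}$ |
| $c_*n^{-\gamma}$ | $2r+\beta\le1$ | $m^{-r/(2r+\beta+2r/\gamma)}$ |
| $c_*n^{-\gamma}$ | $2r+\beta>1,\ \gamma>1$ | $m^{-r/(2r+\beta+(1-\beta)/\gamma)}$ |
| $c_*n^{-\gamma}$ | $2r+\beta>1,\ \gamma=1$ | $\big((\log m)/m\big)^{r/(2r+1)}$ |
| $c_*n^{-\gamma}$ | $2r+\beta>1,\ \gamma<1$ | $m^{-r/(2r+1+\nu(1/\gamma-1))}$ |
| $c_*(\log(n+1))^{-\gamma}$ | all $r,\beta$ | $(\log m)^{-\gamma r/\nu}$ |

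*Proof.* The first assertion combines Theorems 3.1 and 3.2. For the table, we estimate $V(\lambda)$ as $\lambda\to0$ and substitute the result into (1.6).

For the geometric profile, $k\asymp(\log(1/\lambda))^{1/t}$. If $\beta<1$, a fixed proportion of the terms in (1.5) equal $\lambda^{-\beta}$, so $V\asymp k\lambda^{-\beta}$. If $\beta=1$, summability of $(a_n)$ gives $V\asymp1/\lambda$.

For the polynomial profile, $k\asymp\lambda^{-\nu/\gamma}$. If $2r+\beta\le1$, then $V=k\lambda^{-\beta}$. Otherwise $\nu>1-\beta$, and with $n_0=\lambda^{-(1-\beta)/\gamma}$,

$$V\asymp n_0\lambda^{-\beta}+\lambda^{-1}\sum_{n_0<n<k}n^{-\gamma}.$$

This has order $n_0\lambda^{-\beta}$ for $\gamma>1$, order $\lambda^{-1}\log(1/\lambda)$ for $\gamma=1$, and order $\lambda^{-1}k^{1-\gamma}$ for $\gamma<1$.

For the logarithmic profile, $\log k\asymp\lambda^{-\nu/\gamma}$ and $k\le\lambda^{-2r}V\le k\lambda^{-3}$. □

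**Remark 3.1.** Under the hypotheses of [18, Theorem 3.1], our estimator improves (1.4) in three respects.

- The power of $\log m$ falls from $\frac3{2t}$ to $\frac r{t(2r+\beta)}$ when $\beta<1$, and to zero when $\beta=1$. By Theorem 3.2, these powers cannot be reduced.
- For $r<1/2$, the total number of inputs falls from $m^{(1+\beta)/(2r+\beta)}$ to $m\log m$.
- The confidence factor falls from $\eta^{-3/2}$ to $\eta^{-1/2}$ for $r\le1/2$, and to $\eta^{-1}$ for $r>1/2$.

**Remark 3.2.** Condition (3.10) often allows $l=0$ at $\lambda=\lambda_m$ for large $m$. For $r>1/2$, this is true for every profile, because (3.3) gives $m\ge kB\lambda^{1/2-r}$. For $r\le1/2$ and $2r+\beta>1$, it is true under geometric mixing, and under polynomial mixing with $\gamma>1$. In those cases, the estimates above show that $\lambda^{-2r}V/(kB)$ grows at least as fast as a positive power of $1/\lambda$.

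**Remark 3.3.** The terms of $V$ are the usual covariance bounds for strongly mixing sequences; compare [12]. The two theorems show that the relevant sum stops at the lag $k(\lambda)$, and that no estimator can avoid this truncated sum. The lower bound concerns the worst case over $\mathcal P(a)$, and its kernel depends on $m$. Faster rates remain possible for particular kernels or under further assumptions on the noise.

## 4. Concluding remarks

Under the standard regularity and capacity conditions, the function $V$ in (1.5) determines the minimax rate of semi-supervised kernel regression for every α-mixing profile. One weighted ridge regression followed by clipping attains this rate from $m$ labels and $m\log m$ inputs. Further unlabelled data, or even knowledge of $\rho_X$, can improve only the constant.

Two questions are not settled here. For $r\le1/2$, outside the cases covered by (3.10), we do not know whether the exact rate can be attained with $l=0$. Also, $\lambda_m$ depends on $r$, $\beta$ and the mixing profile, and we do not provide a data-driven choice.
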